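# Frequentist Regret Guarantees for Thompson Sampling with Inventory Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study network revenue management with unknown demand, a model that includes bandits with knapsacks. The Thompson sampling algorithms of Ferreira, Simchi-Levi and Wang (2018) draw one demand model from the posterior and solve its linear program. Their Bayesian regret is $\tilde O(\sqrt T)$, and it has been open whether the same holds in the frequentist sense. We prove that it does for independent Bernoulli demands with means bounded away from $0$ and $1$. For a network of any fixed size, both algorithms have $\tilde O(\sqrt T)$ regret uniformly over demands and prices, without any modification and without a gap or non-degeneracy condition. For bandits with knapsacks with $K$ arms and a fixed number of resources, we obtain the optimal order $\tilde O(\sqrt{KT})$. The result covers instances on which the sampled model is optimistic with probability zero. On such instances exploration is driven by the sampling noise of the *well-explored* prices, and revealing the true demand of one price can make the regret nearly linear. We also show that the margin on the means and an exponential dependence on the number of products are both necessary.

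## 1 Introduction

Picture a retailer who sells $N$ products over $T$ periods. The products are assembled from $M$ resources that cannot be restocked. In each period the retailer posts one of $K$ price vectors and observes which products are demanded. Low prices may exhaust a resource early, while high prices leave stock unsold. The demand at each price is unknown, so the retailer must learn it while spending the inventory.

Ferreira et al. (2018) proposed two Thompson sampling algorithms for this problem, TS-fixed and TS-update. Both sample the mean demands from the posterior, solve a linear program (LP) for the sample, and draw a price from its solution. They proved a regret bound of $O(\sqrt{KT\log K})$ *on average over the prior*. Such a bound allows much larger regret on demand models of small prior mass. These include the nearly degenerate models in which inventories closely match demand.

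Frequentist analyses of Thompson sampling usually show that the sample is optimistic with constant probability, and often enlarge the noise to ensure this. Under inventory constraints that property can fail completely. In Section 6 we give an instance on which the sampled LP has a smaller value than the true LP in every period, almost surely.

In this paper, we show that both algorithms nevertheless have $\tilde O(\sqrt T)$ frequentist regret. We start from the approach of Agarwal, Bai and Aggarwal (2022) to posterior sampling in constrained Markov decision processes. They use slackness to carry feasibility between nearby models, and they bound the sample by an extremal model of a confidence set. They compare the sampled and true optimal values through a Bayesian identity. We replace that identity with a geometric argument about the sampled LP.

The intuition is as follows. A price used for about $t$ periods still has sampling noise of order $t^{-1/2}$, so its sampled demand does not fit the inventory exactly. A better price that has been tried only $n$ times has noise of order $n^{-1/2}$. The LP can repair the misfit by giving this price a weight of order $\sqrt{n/t}$. Growth at the rate $dn/dt\approx\sqrt{n/t}$ makes $n$ proportional to $t$. Lemma 2 is the rigorous form of this argument.

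## 2 Related Work

Gallego and van Ryzin (1997) introduced the fluid benchmark for network revenue management. Besbes and Zeevi (2012) obtained $\tilde O(T^{2/3})$ regret with unknown demand and finitely many prices. Badanidiyuru et al. (2018) and Agrawal and Devanur (2014) obtained $\tilde O(\sqrt{KT})$ for bandits with knapsacks using confidence bounds. Those algorithms have better constants than the ones we prove. Our question is whether Thompson sampling itself attains the $\sqrt T$ rate.

The guarantees of Ferreira et al. (2018) and Agarwal et al. (2022) use the fact that the sample and the truth have the same conditional law (Osband et al., 2013). This requires the truth to be drawn from the prior. Frequentist analyses based on frequent optimism were developed by Agrawal and Goyal (2013) and Abeille and Lazaric (2017). Abeille et al. (2025) avoid optimism in unconstrained linear bandits with smooth, strongly convex action sets. Wang and Chen (2018) and Zhang and Combes (2021) show that Beta priors can explore very slowly in high dimension, and we adapt their examples in Proposition 1(c) and (d).

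With unknown constraints, Saxena et al. (2020) give instance-dependent bounds for a sampled LP with a single constraint on the success probability. The closest frequentist work is that of Gangrade and Saligrama (2025). They obtain $\sqrt T$ bounds for constrained linear bandits, and they also compare programs with different feasible sets. Their algorithm uses specially designed noise, coupled across the objective and the constraints so that optimism is frequent. We analyze the exact posterior with any number of constraints. To our knowledge, no uniform frequentist $\tilde O(\sqrt T)$ bound was known in this setting. Our Lemma 4 is in the spirit of smoothed analysis (Spielman and Teng, 2004).

## 3 Problem Formulation

The price vectors $p_1,\dots,p_K\in\mathbb R_+^N$ and the consumption matrix $A\in\mathbb R_+^{M\times N}$ are known, with $M\ge1$. We choose units so that $\|p_k\|_1\le1$ and each row of $A$ sums to at most $1$. The initial inventory is $B_0=Tb$. Option $k=0$ closes the shop for one period and produces no demand.

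In period $t$ the retailer chooses $k_t\in\{0,\dots,K\}$ and observes a demand $D_t\in\{0,1\}^N$. The inventory becomes $B_t=B_{t-1}-AD_t$.

**Assumption 1.** Given the past and $k_t=k\ge1$, the entries of $D_t$ are independent Bernoulli variables with unknown means $\theta^*_{k,i}\in[\kappa,1-\kappa]$, where $0<\kappa\le1/2$.

**Assumption 2.** $b\ge\rho\mathbf 1$ for some $\rho\in(0,1]$.

Assumption 2 is Slater's condition, since closing the shop leaves slack $\rho$ in every constraint. The algorithms use neither $\kappa$ nor $\rho$.

For a model $\theta\in[0,1]^{K\times N}$ with rows $\theta_k$, put $\theta_0=p_0=0$. For a capacity vector $c\ge0$, define

$$V(\theta,c)=\max\Big\{\sum_{k=0}^K x_k\,p_k\cdot\theta_k\ :\ A\sum_{k=0}^K x_k\theta_k\le c,\ \ x\ge0,\ \ \sum_{k=0}^Kx_k=1\Big\}.\tag{1}$$

Let $x(\theta,c)$ be an optimal solution, with any measurable rule for ties.

**Definition 1 (Regret).** Let $\tau$ be the first period in which $B_t$ has a negative entry, or $T+1$ if there is none. The regret is

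$$R(T)=T\,V(\theta^*,b)-\mathbb E\sum_{t<\tau}p_{k_t}\cdot D_t .$$

Here $\theta^*$ is fixed, and there is no average over a prior. Continuing to sell after the first stock-out can only add revenue, so our upper bounds cover that convention too.

*Bandits with knapsacks* (BwK) with independent Bernoulli outcomes is the special case $N=M+1$, $A=[I\ \ 0]$ and $p_k=(0,\dots,0,1)$. The first $M$ entries of $D_t$ are then consumptions, and the last is the reward.

## 4 The TS-fixed and TS-update Algorithms

Algorithm 1 states the two algorithms of Ferreira et al. (2018) with independent uniform priors.

> **Algorithm 1.** Set $n_k=s_{k,i}=0$ for all $k,i$. For $t=1,\dots,\min(\tau,T)$:
> 1. Draw $\tilde\theta_{t,k,i}\sim\mathrm{Beta}(s_{k,i}+1,\ n_k-s_{k,i}+1)$, independently for all $k,i$.
> 2. Set $c_t=b$ (TS-fixed) or $c_t=B_{t-1}/(T-t+1)$ (TS-update).
> 3. Compute $x_t=x(\tilde\theta_t,c_t)$ and draw $k_t\sim x_t$.
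> 4. Observe $D_t$. If $k_t\ne0$, add $1$ to $n_{k_t}$ and add $D_{t,i}$ to each $s_{k_t,i}$.

## 5 Analysis

We begin by using slackness to move a feasible solution from one model to another. This is our counterpart of Lemma 1 of Agarwal et al. (2022).

**Lemma 1.** Let $c\ge\frac\rho2\mathbf 1$ and let $x$ be feasible in (1) for $(\theta,c)$. For every model $\theta'$,

$$V(\theta',c)\ge\sum_kx_k\,p_k\cdot\theta_k-\frac3\rho\sum_kx_k\|\theta_k-\theta'_k\|_\infty .$$

*Proof.* Write $w$ for the last sum. Under $\theta'$, the solution $x$ loses at most $w$ in revenue and consumes at most $c+w\mathbf 1\le(1+2w/\rho)c$. Divide $x_1,\dots,x_K$ by $1+2w/\rho$ and give the remaining weight to option $0$. The result is feasible and loses at most a further $2w/\rho$. ∎

Call period $t$ *regular* if $t\le\tau$ and $c_t\ge\frac\rho2\mathbf 1$. Let $\chi_t$ be the indicator of this event, which is determined by the past. Write

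$$v^*=V(\theta^*,b),\qquad v_t^*=V(\theta^*,c_t),\qquad w_t=\mathbf 1\{t\le\tau\}\sum_kx_{t,k}\|\tilde\theta_{t,k}-\theta^*_k\|_\infty .$$

Regret arises from **(R.1)** errors in the sampled demand of the chosen prices, **(R.2)** inventory falling behind schedule, and **(R.3)** pessimism of the sampled LP. The revenue lost in period $\tau$ is at most $1$, so

$$R(T)\le1+\underbrace{\sum_t\mathbb E\,w_t}_{R_1}+\underbrace{\sum_t\mathbb E[v^*-\chi_tv_t^*]}_{R_2}+\underbrace{\sum_t\mathbb E\big[\chi_t\big(v^*_t-V(\tilde\theta_t,c_t)\big)\big]}_{R_3}.\tag{2}$$

The difficulty lies in $R_3$. Let $L=\ln(8KNT)$ and $m_k=n_k+1$, with counts taken at the start of period $t$. We bound the sample by the worst model in a confidence set:

$$\mathcal C_t=\Big\{\theta\in[0,1]^{K\times N}:\|\theta_k-\theta_k^*\|_\infty\le3\sqrt{L/m_k}\ \ \forall k\Big\},\qquad \Delta_t=v_t^*-\min_{\theta\in\mathcal C_t}V(\theta,c_t).$$

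The exploration caused by a sample $\theta$ is measured by

$$I_t(\theta)=\sum_{k\ge1}x_k(\theta,c_t)/m_k .$$

Write $\mathbb P_t$ and $\mathbb E_t$ for conditioning on the first $t-1$ periods. Appendix A.1 defines a high-probability event $G_t$, a radius $\delta$ of order $(TL)^{-1/2}$, and a variable $q_t>0$. The last is a lower bound on the posterior mass of certain small boxes at $\theta^*$.

**Lemma 2.** In a regular period, on $G_t$,

$$\Delta_t\le\delta+\frac{1296\,L}{\rho^2\,\delta\, q_t}\,\mathbb E_tI_t(\tilde\theta_t).$$

In the BwK case we also have $\Delta_t^2\le\dfrac{1296\,L}{\rho^2q_t}\,\mathbb E_tI_t(\tilde\theta_t)$.

*Proof Outline.* Consider samples that are close to the truth on the prices used by an optimal solution. If such a sample has value near $v_t^*$, Lemma 1 forces its solution to use uncertain prices. Otherwise, we use the fact that a sampled LP can usually absorb any demand perturbation of size $\delta$ at a linear cost. This leaves room to mix in a small amount of the true optimal solution. Weak duality then shows that a small change in one row of the sample forces the LP to use an under-explored optimal price. The full proof is in Appendix A.3. ∎

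We can now state the main result.

**Theorem 1.** There is a universal constant $C$ such that the following holds, with $\Xi=(ML/\kappa)^{CN(M+1)}$. Under Assumptions 1 and 2, both TS-fixed and TS-update satisfy

$$R(T)\le\Xi\,\rho^{-3}K^{M+N+2}\sqrt T\qquad\text{for all }T\ge1 .$$

In the BwK case, TS-fixed satisfies $R(T)\le\Xi\,\rho^{-1}\sqrt{KT}$.

*Proof Outline.* Concentration bounds $R_1$, and a martingale argument bounds $R_2$ in terms of $R_1$. For $R_3$ we sum Lemma 2 over time. The realized exploration $\sum_t\mathbf 1\{k_t\ne0\}/m_{k_t}$ is at most $KL$. The factor $1/q_t$ is heavy-tailed, but its maximum over time has expectation polylogarithmic in $T$. Since $1/\delta$ has order $\sqrt{TL}$, the total is $\tilde O(\sqrt T)$. The full proof is in Appendix A.3. ∎

Ordinary Bernoulli bandits with means near $1/2$ are a special case, and they have minimax regret $\Omega(\sqrt{KT})$ for $T\ge K\ge2$ (Auer et al., 2002). For fixed $M,N,\kappa,\rho$, the first bound is therefore optimal in $T$, and the second in both $K$ and $T$, up to logarithms.

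The theorem extends to any prior whose density on $[0,1]^{K\times N}$ lies in $[1/\beta,\beta]$. Every posterior probability in the proof changes by a factor of at most $\beta^2$, and so does the bound.

## 6 Evaluation on Hard Instances

We evaluate the algorithm analytically on instances with two prices.

**Proposition 1.** Let $K=2$, $N\ge2$, $p_1=(1-\gamma)\mathbf 1/N$ and $p_2=\mathbf 1/N$, and run TS-fixed.

**(a)** Let $A=I$, $b=\mathbf 1/4$, $\theta_1^*=\theta_2^*=\mathbf 1/2$ and $0<\gamma<1$. Then $V(\tilde\theta_t,b)<v^*$ in every period, almost surely.

**(b)** In the instance of (a), suppose that the algorithm is told $\theta_1^*$ and uses it in place of $\tilde\theta_{t,1}$. For a suitable $\gamma$, it has $R(T)\ge T^{1-1/(N-1)}/(16N)$.

**(c)** Let $A=0$ and $\theta^*_1=\theta^*_2=\mathbf 1$. For a suitable $\gamma$, we have $R(T)\ge a_NT^{1-1/N}$, where $a_N>0$ depends only on $N$.

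**(d)** Let $A=0$, $\gamma=0$, $\theta_1^*=0.8\cdot\mathbf 1$ and $\theta_2^*=0.9\cdot\mathbf 1$. Then $R(T)\ge T/40$ for all $T\le e^{N/200}/4$.

Theorem 1 applies to instance (a) uniformly in $\gamma$, although optimism never occurs there. Part (b) shows that the sampling noise at the inferior price is essential to this guarantee. Part (c) shows that the margin $\kappa$ cannot be dropped when $N\ge3$. Part (d) shows that the factor multiplying $\sqrt T$ cannot be polynomial in $N$ and $\log T$.

## 7 Conclusion

We proved that the unmodified Thompson sampling algorithms for network revenue management have $\tilde O(\sqrt T)$ frequentist regret under independent Bernoulli demand with interior means. The proof combines slackness with the stability that posterior noise gives to the sampled LP, and it does not require optimistic samples. We do not know whether the powers of $K$ and $\log T$ in the general bound can be made independent of $M$ and $N$. Other demand families, such as Poisson demand and choice models, are not covered here.

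## Appendix A: Proofs of the Regret Bounds

### A.1 Variable Definitions

For each pair $(k,i)$, draw in advance an independent sequence of i.i.d. Bernoulli$(\theta^*_{k,i})$ variables. The $n$th use of price $k$ reveals the $n$th terms. Let $s_{k,i}(n)$ be the partial sums, and let $f_{k,i,n}$ be the posterior density after $n$ terms.

Call $n$ *typical* for $(k,i)$ if $|s_{k,i}(n)-n\theta^*_{k,i}|\le\sqrt{(n+1)L}$. Let $G_t$ be the event that the current count $n_k$ is typical for every $(k,i)$. Put

$$Z_{k,i}(n)=\frac{\sqrt{n+1}}{f_{k,i,n}(\theta^*_{k,i})},\qquad \bar Z_{k,i}=\max\{Z_{k,i}(n):0\le n<T,\ n\text{ typical}\}.$$

The variables $\bar Z_{k,i}$ are independent.

In a regular period, fix an optimal vertex $x^*$ of (1) for $(\theta^*,c_t)$. For TS-fixed, use the same vertex in every period. Let $S=\{k\ge1:x_k^*>0\}$, so that $|S|\le M+1$. Define

$$r_k=\frac{\kappa}{2\sqrt{m_kL}},\qquad\varepsilon=\frac1{8(M+1)},\qquad\varphi=\frac{16(M+1)\sqrt{TL}}\kappa,$$

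$$\delta=\frac{\rho}{32N^2\big((K+1)(M+1)\big)^N\varphi},\qquad q_t=\frac12\prod_{k\in S}\prod_{i=1}^N\frac{\kappa}{16e^4(M+1)\sqrt L\;Z_{k,i}(n_k)} .$$

Note that $\delta\le\rho/4$ and $T\delta\le\sqrt T$. We set $\operatorname{sgn}(0)=1$, and we omit $c_t$ from $V$ and $x$ when the period is fixed.

### A.2 Auxiliary Lemmas

The first lemma collects the properties of the posterior that we need.

**Lemma 3.** Fix $(k,i)$ and omit these indices. Let $n$ be typical and $m=n+1$. Then:

1. The posterior mass of $\{u:|u-\theta^*|>3\sqrt{L/m}\}$ is at most $2e^{-2L}$.
2. $f_n\le3\sqrt{mL}/\kappa$ everywhere.
3. $f_n(u)\ge e^{-4}\sqrt m/Z(n)$ whenever $|u-\theta^*|\le\kappa/(2\sqrt{mL})$.

Moreover, $\mathbb E\bar Z\le171L^{5/2}/\kappa$.

*Proof.* (1) The posterior mean $(s+1)/(n+2)$ is within $\sqrt{L/m}+1/m\le2\sqrt{L/m}$ of $\theta^*$. A $\mathrm{Beta}(a,a')$ variable is sub-Gaussian with variance proxy $1/(4(a+a'+1))$ (Marchal and Arbel, 2017). A further deviation of $\sqrt{L/m}$ thus has probability at most $2e^{-2L}$.

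(2) For $n\ge1$ the density peaks at $\hat\theta=s/n$, where it equals $m\binom ns\hat\theta^s(1-\hat\theta)^{n-s}\le m$. For $0<s<n$, the standard Stirling bounds give

$$\frac m{\sqrt{8n\hat\theta(1-\hat\theta)}}\le f_n(\hat\theta)\le\frac m{\sqrt{2\pi n\hat\theta(1-\hat\theta)}}.\tag{3}$$

If $n\ge8L/\kappa^2$, then $|\hat\theta-\theta^*|\le\kappa/2$. Hence $\hat\theta(1-\hat\theta)\ge\kappa/4$ and $f_n\le2\sqrt{m/\kappa}$. Otherwise $m\le9L/\kappa^2$, and $f_n\le m\le3\sqrt{mL}/\kappa$.

(3) On the stated interval, $|s-nu|\le2\sqrt{mL}$ and $u(1-u)\ge\kappa/4$. Therefore

$$|(\ln f_n)'(u)|=\frac{|s-nu|}{u(1-u)}\le\frac{8\sqrt{mL}}\kappa ,$$

which gives $f_n(u)\ge e^{-4}f_n(\theta^*)$.

For the last claim we use mixture martingales (Robbins, 1970). Let $\ell_n(u)$ be the likelihood ratio of $u$ to $\theta^*$ after $n$ terms, so that $1/f_n(\theta^*)=\int_0^1\ell_n(u)\,du$. For an integer $a\ge0$, let $J_a=\{u\in[0,1]:|u-\theta^*|\le3\sqrt{L/2^a}\}$. If $n$ is typical and $2^a\le m<2^{a+1}$, then $J_a$ has posterior mass at least $1/2$ by part 1. Consequently

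$$Z(n)\le2\cdot2^{(a+1)/2}\int_{J_a}\ell_n(u)\,du .$$

For fixed $a$, the right side is a nonnegative martingale in $n$ with initial value at most $17\sqrt L$. At most $2L$ values of $a$ occur. Ville's inequality gives $\mathbb P(\bar Z\ge z)\le34L^{3/2}/z$.

We also need a deterministic bound on $\bar Z$. By (3), $f_n(\hat\theta)\ge\sqrt{m/2}$, and this holds for $s\in\{0,n\}$ as well. For typical $n\ge1$,

$$\ln\frac{f_n(\hat\theta)}{f_n(\theta^*)}=n\,\mathrm{kl}(\hat\theta,\theta^*)\le\frac{(s-n\theta^*)^2}{n\theta^*(1-\theta^*)}\le\frac{4L}\kappa .$$

Since $Z(0)=1$, we get $1\le\bar Z\le e^{5L/\kappa}$. Integrating the tail bound over this range gives $\mathbb E\bar Z\le1+170L^{5/2}/\kappa$. ∎

Hoeffding's inequality, a union bound over $(k,i,n)$, and part 1 yield

$$\mathbb P(G_t^c)\le\frac1{32T},\qquad \mathbb P_t(\tilde\theta_t\notin\mathcal C_t)\le\frac1{32T}\ \text{ on }G_t.\tag{4}$$

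We next show that a sampled LP is usually far from degenerate.

**Definition 2.** A model $\theta$ is *$\delta$-stable* for $c$ if every feasible $x$ in (1) extends to an affine map $z\mapsto x[z]$ on $\{z\in\mathbb R^N:\|z\|_\infty\le\delta\}$ such that $x[0]=x$, each $x[z]$ is a probability vector, and $A\big(\sum_kx_k[z]\theta_k+z\big)\le c$.

**Lemma 4.** Let $c\ge\frac\rho2\mathbf 1$. If the entries of $\theta\in[0,1]^{K\times N}$ are independent with densities at most $\varphi$, then $\theta$ is $\delta$-stable with probability at least $3/4$.

*Proof.* A *flat* is a nonempty set of the form $F=\{y\in\mathbb R^N:(Ay)_l=c_l\ \forall l\in J\}$, where $J\subseteq\{1,\dots,M\}$. A *coincidence* consists of a flat $F$, a set $U\subseteq\{0,\dots,K\}$ with $|U|+\dim F\le N$, a probability vector $x$ on $U$, and a vector $z$ with $\|z\|_\infty\le\delta$, such that $\sum_kx_k\theta_k+z\in F$.

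*Step 1: if there is no coincidence, then $\theta$ is stable.* By taking convex combinations, it suffices to extend the vertices of the feasible set. Let $x$ be a vertex, $U$ its support, $F$ the flat of its tight resource constraints, and $F_0$ the direction space of $F$. Consider the linear map

$$\Big\{v\in\mathbb R^U:\sum_kv_k=0\Big\}\to\mathbb R^N/F_0,\qquad v\mapsto\sum_kv_k\theta_k .$$

It is injective because $x$ is a vertex. There is no coincidence with $z=0$, so $|U|-1\ge N-\dim F$, and the map is bijective. Hence there is a unique vector $x[z]$, supported on $U$ and summing to one, with $\sum_kx_k[z]\theta_k+z\in F$. It is affine in $z$.

Suppose that $x[z]$ violates a constraint for some $\|z\|_\infty\le\delta$. Consider the last feasible point on the segment from $0$ to $z$. At that point, either a weight in $U$ vanishes or a previously slack resource constraint becomes tight. In the first case, $U$ loses an element. In the second case, the new constraint is not constant on $F$, so imposing it lowers $\dim F$ by one. Either case produces a coincidence.

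*Step 2: coincidences are unlikely.* In a coincidence $\dim F<N$, so some resource constraint is tight. Hence $\sum_{k\ge1}x_k\ge\rho/2-\delta\ge\rho/4$, and some $k\ge1$ has $x_k\ge\rho/(4N)$. Writing $y=\sum_{k'}x_{k'}\theta_{k'}+z\in F$, we have

$$\theta_k+\frac z{x_k}=\frac1{x_k}\Big(y-\sum_{k'\ne k}x_{k'}\theta_{k'}\Big).$$

The right side lies in the affine hull of $F$ and $\{\theta_{k'}:k'\in U\setminus\{k\}\}$. This hull has dimension at most $N-1$ and does not depend on $\theta_k$.

Condition on the other rows, and choose a hyperplane $\{u:a\cdot u=a_0\}$ containing the hull, with $\|a\|_\infty=1$. Then $|a\cdot\theta_k-a_0|\le4N^2\delta/\rho$. Integrating over a coordinate with $|a_i|=1$ shows that this has probability at most $8N^2\delta\varphi/\rho$.

Each flat is determined by at most $N$ constraints, so there are at most $(M+1)^N$ flats. There are at most $(K+1)^N$ pairs $(k,U)$. The union bound and the definition of $\delta$ give probability at most $1/4$. ∎

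The next lemma is the step that replaces optimism. Fix a regular period with $S\ne\emptyset$. Let $j\in S$ maximize $x_k^*r_k$, and put $\sigma=x_j^*r_j$. For $k\in S$, define the cube

$$Q_k=\big\{\theta_k^*+h:\ 0\le\operatorname{sgn}(p_{k,i}-p_{j,i})\,h_i\le\varepsilon r_k\ \ \forall i\big\}.$$

If $\theta_k\in Q_k$ for all $k\in S$, then

$$\sum_kx_k^*\|\theta_k-\theta_k^*\|_\infty\le\frac\sigma8,\qquad(p_k-p_j)\cdot(\theta_k-\theta_k^*)\ge0\quad\forall k\in S.\tag{5}$$

**Lemma 5.** Let $\theta$ be $\delta$-stable with $\theta_k\in Q_k$ for all $k\in S$. Suppose that $V(\theta)<v_t^*$ and $x_j(\theta)\,r_j\le\delta/2$. Then there is a cube of side $r_j/4$, contained in $\{u:\|u-\theta_j^*\|_\infty\le r_j\}$, with the following property. Replacing row $j$ of $\theta$ by any point of the cube gives a model $\theta'$ with

$$x_j(\theta')\,r_j\ge\min(\sigma/4,\ \delta/8).$$

*Proof.* Let $x=x(\theta)$. By LP duality there are $\lambda\in\mathbb R_+^M$ and $\nu\in\mathbb R$ such that, with $\mu=A^\top\lambda$,

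$$V(\theta)=\lambda\cdot c_t+\nu,\qquad(p_k-\mu)\cdot\theta_k\le\nu\quad(0\le k\le K).$$

Put $g=p_j-\mu$. Take any $u$ with $\operatorname{sgn}(g_i)u_i\in[r_j/4,r_j/2]$ for all $i$, and let $\theta'_j=\theta_j+u$. These points form a cube of the stated size and location, and $g\cdot u\ge\|g\|_1r_j/4$.

*Upper bound on $V(\theta')$.* By weak duality,

$$V(\theta')\le\lambda\cdot c_t+\sum_kx_k(\theta')\,(p_k-\mu)\cdot\theta'_k\le V(\theta)+x_j(\theta')\,g\cdot u.\tag{6}$$

*Lower bound on $V(\theta')$.* Let $x[z]$ be the extension from Definition 2. A nonnegative affine function on a symmetric set is at most twice its value at $0$. Hence $x_j[z]\le2x_j$, zero weights stay zero, and tight constraints stay tight. Complementary slackness then gives

$$\sum_kx_k[z]\,p_k\cdot\theta_k=V(\theta)-\mu\cdot z.\tag{7}$$

Let $h_k=\theta_k-\theta_k^*$, $h=\sum_kx_k^*h_k$ and $\eta=\min\{1/2,\ \delta/(4\sigma)\}$. Define

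$$\Phi(z)=x_j[z]\,u+\frac\eta{1-\eta}\,(h+x_j^*u).$$

For $\|z\|_\infty\le\delta$ we have $\|\Phi(z)\|_\infty\le x_jr_j+\frac54\eta\sigma\le\delta$. By Brouwer's theorem, $\Phi$ has a fixed point $z$ in this cube.

Let $\hat x=(1-\eta)x[z]+\eta x^*$. The equation $\Phi(z)=z$ gives

$$\sum_k\hat x_k\theta'_k=(1-\eta)\Big(\sum_kx_k[z]\theta_k+z\Big)+\eta\sum_kx_k^*\theta_k^*,$$

so $\hat x$ is feasible for $\theta'$. By (7) and $\Phi(z)=z$, its revenue under $\theta'$ equals

$$V(\theta)+\eta\big(v_t^*-V(\theta)\big)+\big((1-\eta)x_j[z]+\eta x_j^*\big)\,g\cdot u+\eta\sum_kx_k^*(p_k-\mu)\cdot h_k .$$

By (5), the last sum satisfies

$$\sum_kx_k^*(p_k-\mu)\cdot h_k=\sum_kx_k^*(p_k-p_j)\cdot h_k+g\cdot h\ge-\frac{\|g\|_1\sigma}8\ge-\frac12x_j^*\,g\cdot u .$$

Since $v_t^*>V(\theta)$, we obtain

$$V(\theta')>V(\theta)+\tfrac12\eta\,x_j^*\,g\cdot u.\tag{8}$$

We know that $g\cdot u\ge0$. Together, (6) and the strict inequality (8) force $g\cdot u>0$ and $x_j(\theta')>\eta x_j^*/2$. Multiplying by $r_j$ proves the claim. ∎

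### A.3 Proof of Results from the Main Text

**Proof of Lemma 2.** Write $\Delta=\Delta_t$. We may assume $\Delta>0$, which implies $S\ne\emptyset$.

First let $\theta\in\mathcal C_t$ satisfy $V(\theta)\ge v_t^*-\Delta/2$. Apply Lemma 1 to $x(\theta)$, with $\theta'$ the minimizer of $V$ over $\mathcal C_t$. This gives $\Delta/2\le\frac{18\sqrt L}\rho\sum_{k\ge1}x_k(\theta)/\sqrt{m_k}$. By Cauchy–Schwarz,

$$I_t(\theta)\ge\frac{\rho^2\Delta^2}{1296L}.\tag{9}$$

For the first claim we may assume $\Delta\ge\delta$. Call a model *exploring* if $I_t(\theta)\ge\rho^2\Delta\delta/(1296L)$. It suffices to show that $\tilde\theta_t$ is exploring with conditional probability at least $q_t$.

Call a model *admissible* if it is $\delta$-stable, lies in $\mathcal C_t$, and has $\theta_k\in Q_k$ for all $k\in S$. Suppose that $\theta$ is admissible and not exploring. By (9), $V(\theta)<v_t^*-\Delta/2$. Lemma 1 applied to $x^*$, together with (5), gives $V(\theta)\ge v_t^*-3\sigma/(8\rho)$. Therefore

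$$r_j\ge\sigma\ge\rho\Delta .$$

Since $1/m_j\ge r_j^2$, every model $\theta''$ then satisfies

$$I_t(\theta'')\ge\rho\Delta\cdot x_j(\theta'')\,r_j.\tag{10}$$

As $\theta$ is not exploring, (10) implies $x_j(\theta)r_j\le\delta/2$, so Lemma 5 applies. By (10), every model $\theta'$ that it provides has

$$I_t(\theta')\ge\rho\Delta\min(\rho\Delta/4,\ \delta/8)\ge\rho^2\Delta\delta/8,$$

and is therefore exploring.

Now draw an auxiliary model with independent rows. For $k\in S$, row $k$ is uniform on $Q_k$. The other rows follow the posterior. All entries have density at most $\varphi$, by Lemma 3(2) and $1/(\varepsilon r_k)\le\varphi$. By Lemma 4 and Lemma 3(1), this model is admissible with probability at least $1/2$. Let $\alpha(\theta_{-j})$ be the conditional probability of admissibility given all rows except $j$.

Fix $\theta_{-j}$, and let $E$ be the set of rows $\theta_j$ with $\|\theta_j-\theta_j^*\|_\infty\le r_j$ that make the model exploring. There are two cases.

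- If every admissible completion of $\theta_{-j}$ is exploring, then $E$ has volume at least $\alpha(\theta_{-j})(\varepsilon r_j)^N$.
- Otherwise $E$ contains a cube of side $r_j/4\ge\varepsilon r_j$, so the same bound holds.

By Lemma 3(3), the posterior density of entry $(k,i)$ is at least $e^{-4}\sqrt{m_k}/Z_{k,i}(n_k)$ within distance $r_k$ of the truth. Integrating over $\theta_{-j}$ gives

$$\mathbb P_t(\tilde\theta_t\text{ is exploring})\ge\frac12\prod_{k\in S}\prod_{i=1}^N\frac{\varepsilon r_k\,e^{-4}\sqrt{m_k}}{Z_{k,i}(n_k)}=q_t .$$

This proves the first claim.

In the BwK case, orient the cubes of side $\varepsilon r_k$ instead so that the reward entry increases and the consumption entries decrease. If $\theta_k$ lies in its cube for every $k\in S$, then $x^*$ remains feasible and $V(\theta)\ge v_t^*$. By Lemma 3(1) and (3), the sample lies in these cubes and in $\mathcal C_t$ with probability at least $q_t$. Inequality (9) gives the second claim. ∎

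**Proof of Theorem 1.** We bound the three terms of (2).

*The term $R_1$.* If $\tilde\theta_t\in\mathcal C_t$, then $w_t\le3\sqrt L\sum_{k\ge1}x_{t,k}/\sqrt{m_k}$. Since $k_t\sim x_t$ and $\sum_t\mathbf 1\{k_t\ne0\}/\sqrt{m_{k_t}}\le2\sqrt{KT}$, inequality (4) gives

$$R_1\le1+6\sqrt{KTL}.\tag{11}$$

*The term $R_2$.* Let $\xi_t=\mathbf 1\{t\le\tau\}\,A\big(D_t-\sum_kx_{t,k}\tilde\theta_{t,k}\big)$. This is the sum of a martingale difference with entries in $[-1,1]$ and a vector of sup-norm at most $w_t$. For $t\le\tau$, feasibility of $x_t$ gives $AD_t\le c_t+\xi_t$.

For TS-fixed, $R_2\le\mathbb E(T-\tau)_+$. If $\tau\le T$, some resource $l$ satisfies $Tb_l<\tau b_l+\sum_{t\le T}\xi_{t,l}$. Hence

$$R_2\le\frac1\rho\,\mathbb E\Big\|\sum_{t\le T}\xi_t\Big\|_\infty\le\frac{R_1+M\sqrt T}\rho .$$

For TS-update, $B_t/(T-t)\ge c_t-\xi_t/(T-t)$ whenever $t\le\tau$ and $t<T$. For $t\le T$, put $Y_t=\big\|\sum_{s<t}\xi_s/(T-s)\big\|_\infty$. If $t>\tau$, then $Y_t=Y_{\tau+1}>\rho$. If $t\le\tau$, then $c_t\ge b-Y_t\mathbf 1\ge(1-Y_t/\rho)b$.

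It follows that a period that is not regular has $Y_t>\rho/2$, and that a regular period has $v_t^*\ge(1-Y_t/\rho)v^*$. In both cases $v^*-\chi_tv_t^*\le2Y_t/\rho$. Moreover,

$$\mathbb EY_t\le\sum_{s<t}\frac{\mathbb Ew_s}{T-s}+M\sqrt{\frac2{T-t+1}} .$$

Summing over $t$, we find that both algorithms satisfy

$$R_2\le\frac2\rho\big(R_1+3M\sqrt T\big).\tag{12}$$

*The term $R_3$.* Let $\chi'_t=\chi_t\mathbf 1_{G_t}$. By (4), $R_3\le1+\sum_t\mathbb E[\chi_t'\Delta_t]$. For a set $U$ of at most $M+1$ prices, define

$$W_U=2\prod_{k\in U}\prod_{i=1}^N\frac{16e^4(M+1)\sqrt L\,\bar Z_{k,i}}\kappa .$$

By independence and Lemma 3,

$$\mathbb EW_U\le\bar W:=2\big(2736\,e^4(M+1)L^3/\kappa^2\big)^{N(M+1)}.$$

Let $W$ be the maximum of $W_U$ over all sets $U$ that can occur as $S$. Then $\chi_t'/q_t\le W$. For TS-fixed, $S$ is deterministic and $\mathbb EW\le\bar W$. For TS-update, $\mathbb EW\le(K+1)^{M+1}\bar W$. Since $\chi_t'/q_t$ is determined by the past,

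$$\sum_t\mathbb E\Big[\frac{\chi_t'}{q_t}\,\mathbb E_tI_t(\tilde\theta_t)\Big]=\mathbb E\sum_t\frac{\chi'_t}{q_t}\cdot\frac{\mathbf 1\{k_t\ne0\}}{m_{k_t}}\le KL\,\mathbb EW.\tag{13}$$

Lemma 2 now gives

$$R_3\le1+\sqrt T+\frac{1296\,KL^2}{\rho^2\delta}(K+1)^{M+1}\bar W .$$

Substitute

$$\frac1\delta=\frac{512N^2(M+1)^{N+1}(K+1)^N\sqrt{TL}}{\rho\kappa}$$

and add (11) and (12). Since $ML/\kappa\ge4$, every factor other than $\rho^{-3}K^{M+N+2}\sqrt T$ is absorbed into $\Xi$. This proves the first bound.

For TS-fixed in the BwK case, Cauchy–Schwarz, the second part of Lemma 2, and (13) give

$$R_3\le1+\Big(T\sum_t\mathbb E[\chi_t'\Delta_t^2]\Big)^{1/2}\le1+\frac{36L}\rho\sqrt{KT\bar W}.$$

Together with (11) and (12), this proves the second bound. ∎

**Proof of Proposition 1.**

(a) In any model, the objective is $\frac1N\sum_i\big((1-\gamma)x_1\theta_{1,i}+x_2\theta_{2,i}\big)\le\frac14$. Equality requires $x_1\theta_1=0$ and $x_2\theta_2=\mathbf 1/4$. The true model attains equality with $x_2=1/2$. A sampled row is proportional to $\mathbf 1$ with probability zero.

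(b) Let $\bar u$ and $u_{\max}$ be the mean and the maximum of the entries of $\tilde\theta_{t,2}$. Feasibility gives $x_1/2+x_2u_{\max}\le1/4$, so the objective is at most

$$\frac{1-\gamma}4+x_2\big(\bar u-(1-\gamma)u_{\max}\big).$$

Price $1$ alone earns $(1-\gamma)/4$. Hence $x_2>0$ requires $\bar u\ge(1-\gamma)u_{\max}$, which forces every entry to be at least $(1-N\gamma)u_{\max}$. Until price $2$ is used, its sampled entries are independent and uniform, so this event has probability at most $(N\gamma)^{N-1}$.

Take $\gamma=(2T)^{-1/(N-1)}/N$. With probability at least $1/2$, price $2$ is never used, and the inventory then limits the revenue to $(1-\gamma)T/4$. The revenue never exceeds $T/4$. Thus $R(T)\ge\gamma T/8$, which gives the claim.

(c) Take $\gamma=T^{-1/N}/2$, and suppose that only price $1$ was used before period $t$. Then $1-\tilde\theta_{t,1,i}\sim\mathrm{Beta}(1,t)$, whose $N$th moment is at most $N!/t^N$. Price $2$ is chosen only if

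$$\sum_i(1-\tilde\theta_{t,2,i})\le N\gamma+\sum_i(1-\tilde\theta_{t,1,i}).$$

The terms on the left are independent and uniform. So the probability $\pi_t$ of choosing price $2$ is at most the $N$th moment of the right side, which is at most $C_N(\gamma^N+t^{-N})$ for a constant $C_N$.

Also $\pi_t\le1-8^{-N}$, because price $1$ wins when all of its sampled entries exceed $1/2$ and all those of price $2$ are below $1/4$. Hence $\prod_{t\le T}(1-\pi_t)$ is bounded below by a positive constant depending only on $N$. If price $2$ is never used, the loss is $\gamma T$, and otherwise the loss is nonnegative.

(d) Couple the algorithm with the process that always uses price $1$. The algorithm picks price $1$ in the first period with probability $1/2$. After $n\ge1$ observations in the coupled process, the differences $\tilde\theta_{t,1,i}-\tilde\theta_{t,2,i}$ are independent over $i$ and lie in $[-1,1]$. Their mean is $\frac{0.8n+1}{n+2}-\frac12\ge0.1$.

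By Hoeffding's inequality, their sum is nonpositive with probability at most $e^{-N/200}$. So price $1$ is used throughout with probability at least $1/2-Te^{-N/200}\ge1/4$. Each use of price $1$ costs $0.1$ in expectation, which gives $R(T)\ge T/40$. ∎
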